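# Hierarchical Bayes Is Universal for Personalised Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The FedHB framework of Kim and Hospedales models clients as conditionally i.i.d. and factorises the posterior, so that each client hears from the others only through one common prior. We prove that these restrictions cost almost nothing statistically. Take any countable list of centralised learners that treat the clients symmetrically. There is a single hierarchical prior under which the minimiser of the FedHB objective matches each of them on every fixed federation, up to constant factors in risk and sample size and a small additive term. That term charges logarithmically for each statistically distinguishable type of client, plus a code length for the learner. We show that the charge per type cannot be removed. The result covers bounded neural networks and assumes nothing about how the clients are related. Its main ingredient is a model-free comparison of the two oracles of compound decision theory. Given the empirical distribution of the client parameters, a client that applies Bayes' rule to $2n$ of its own samples is within a universal constant of every symmetric rule that sees $n$ samples from every client. The factor 2 is optimal.

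## 1 Introduction

Personalised Federated Learning (FL) fits one model per client and uses the relations between clients to make up for their small datasets. Clients may form clusters, share a representation, or agree apart from a few outliers. Each such structure usually receives its own estimator and its own analysis.

Kim and Hospedales (2025) propose one recipe for all of them. Their framework, FedHB, draws client weights independently given a global variable and fits a factorised variational posterior. The objective then separates over clients, and FedAvg and FedProx arise as special cases. However, their generalisation bound does not decrease with the number of clients $N$, so it does not show what the recipe gains from collaboration. We ask whether the recipe can achieve *every* gain that is available to a learner with all the data in one place.

There are reasons to doubt it. The clients of a federation are fixed, and a finite exchangeable sequence need not be a mixture of i.i.d. sequences. A centralised learner can also reason by elimination: once it has recognised the other clients, it may know which model remains for the last one. A fixed common prior cannot do this, and the resulting ratio of risks can be exponential in the local sample size $n$.

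The answer is nevertheless positive. We first show that reasoning by elimination is worth no more than a second local dataset, up to a constant factor in risk. We then build a hierarchical prior for which, on every federation and with a constant factor more samples,

$$
\text{risk of FedHB}\ \lesssim\ \text{risk of the given learner}+\frac{K\log(eN/K)}{Nn}.
$$

Here $K$ is the number of client types that $n$ samples can tell apart. The last term never exceeds $1/n$, the cost of one extra parameter per client.

## 2 Related Work and Our Contributions

### 2.1 Related Work

**Guarantees for personalised FL.** The bounds of Zhang et al. (2022) and Kim and Hospedales (2025) for variational FL have the order of purely local training. Gains from collaboration are known for particular structures, such as Gaussian linear hierarchies (Konobeev et al., 2021), clusters with outliers (Duan and Wang, 2023) and shared subspaces (Niu et al., 2024; Cai et al., 2026). General bounds for hierarchical Bayes with i.i.d. tasks go back to Baxter (1997). Cannella et al. (2026) give hierarchical priors with near-optimal regret in Poisson and Gaussian empirical Bayes problems. Our comparison is with an arbitrary learner on an arbitrary fixed federation. It resembles the complete class theorem of Wald (1950), but that theorem places no restriction on the prior or the posterior.

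**Compound decisions.** The question of how much a permutation-equivariant rule gains over a rule applied separately to each dataset goes back to Robbins (1951) and Hannan and Robbins (1955). The closest results are those of Greenshtein and Ritov (2009), Han and Niles-Weed (2024) and Liang and Han (2025). They bound the additive gap at equal sample size, in terms that depend on the family of distributions. Theorem 1 is multiplicative and does not depend on the family. The price is a doubled sample, which is unavoidable for such a statement.

**Techniques that we borrow.** Replacing a finite exchangeable law by i.i.d. sampling from the empirical distribution is due to Diaconis and Freedman (1980). Its use as a domination inequality follows Christandl et al. (2009). Priors on nets appear in Ghosal et al. (2000). Controlling a Bayesian or penalised estimator through square roots of prior weights is an idea of Barron and Cover (1991), Walker (2004) and Zhang (2006). Lemma 1 is an inequality of the kind studied by Buja et al. (1994), and Theorem 2 uses the fixed-point map of Nash (1951).

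### 2.2 Outline of Our Contributions

1. We compare the separable and permutation-equivariant oracles in every model and every metric, with a universal constant and the optimal sample factor (Theorem 1).
2. We deduce that broadcasting one prior suffices to match any symmetric learner, with no additive loss (Theorem 2).
3. We prove that the unmodified FedHB objective, with one fixed prior, matches countably many symmetric learners on every federation (Theorem 3). It therefore inherits their minimax and adaptivity properties.
4. We show that the additive charge per client type in Theorem 3 is necessary up to logarithmic factors (Theorem 4).

## 3 Bayesian FL: General Framework

### 3.1 Federations and Symmetric Learners

Let $\{P_u:u\in\Theta\}$ be a family of distributions for one example. A *federation* is a fixed vector $\theta=(\theta_1,\dots,\theta_N)\in\Theta^N$. Client $i$ holds a dataset $D_i$ of i.i.d. examples from $P_{\theta_i}$, independently of the other clients. Write
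$$\pi_\theta=\frac1N\sum_{i=1}^N\mathrm{Dirac}(\theta_i).$$
The *orbit* of $\theta$ is the set of its rearrangements. It determines $\pi_\theta$ and is determined by it.

A *learner* $A$ sees all datasets, may randomise, and returns estimates $A_1,\dots,A_N$. These lie in a space that contains $\Theta$ and carries a pseudometric $d$. With $n$ examples per client, the risk is
$$
R_n(A,\theta)=\frac1N\sum_{i=1}^N\mathbb E\,d^2(A_i,\theta_i).
$$
The learner is *symmetric* if permuting the datasets permutes the outputs in distribution. Any learner becomes symmetric when the clients are first relabelled at random. This does not increase its maximum risk over a permutation-invariant class of federations.

### 3.2 The FedHB Objective

A hierarchical prior has the form $p(\phi)\prod_ip(\vartheta_i|\phi)$, where $\vartheta_i$ denotes the latent weights of client $i$. FedHB minimises the negative evidence lower bound
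$$
\mathcal L(q)=\sum_{i=1}^N\Big(\mathbb E_{q_i}[-\log p(D_i|\vartheta_i)]+\mathbb E_{q(\phi)}\mathrm{KL}\big(q_i\,\|\,p(\cdot|\phi)\big)\Big)+\mathrm{KL}\big(q(\phi)\,\|\,p(\phi)\big) \tag{1}
$$
over factorised distributions $q=q(\phi)\prod_iq_i(\vartheta_i)$. If the $q_i$ are unrestricted, the optimal client factors are
$$
q_i(u)\propto\pi(u)\,p(D_i|u),\qquad \pi(u)=\exp\mathbb E_{q(\phi)}\log p(u|\phi). \tag{2}
$$
Thus every client applies Bayes' rule to its own data and a common prior.

The prior that we construct is discrete. We call a measurable, data-dependent $\hat q$ a *FedHB solution* if $\mathcal L(\hat q)\le\mathcal L(q)$ for every point mass $q$. This includes the minimiser over any factorised family that contains the point masses.

## 4 Bayesian FL: A Universal Model

In this section and in Sections 5.2 and 5.3, $d$ is the Hellinger distance, $d^2(u,v)=1-\int\sqrt{dP_u\,dP_v}$.

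**Assumption 1.** The space $(\Theta,d)$ is totally bounded, and for some $\beta\ge1$ we have $\mathrm{KL}(P_u\|P_v)\le\beta\,d^2(u,v)$ for all $u,v\in\Theta$.

Consider neural regression with bounded weights, a common distribution of bounded inputs, outputs of norm at most $B$, and Gaussian noise of variance $\sigma^2$. Then $d^2$ is the error measure of Kim and Hospedales, and Assumption 1 holds with $\beta=4+2B^2/\sigma^2$ (Appendix A). This constant does not involve the size of the network.

We rescale distances by
$$
\delta^2(u,v)=\beta n\,d^2(u,v),\qquad \delta^2(\theta,\theta')=\sum_i\delta^2(\theta_i,\theta_i').
$$
Thus $\delta^2$ bounds the KL divergence between datasets of size $n$. Call $w:\Theta^N\to[0,1]$ a *symmetric code* if it is permutation invariant, has nonempty countable support, and satisfies
$$
\sum_tw(t)\,e^{-4\delta^2(t,\vartheta)}\le1\qquad\text{for every }\vartheta\in\Theta^N. \tag{3}
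$$
Condition (3) is a local form of Kraft's inequality. Appendix B.3 extracts such a code from any symmetric learner. The following construction turns a code into a hierarchical prior.

> **Algorithm 1: Prior construction.**
>
> **Input:** A symmetric code $w$.
>
> 1. Let $\phi$ range over the orbits in the support of $w$. Write $\pi_\phi$ for the empirical distribution of orbit $\phi$.
> 2. Set $T(\phi',\phi)=\mathbb E_{\vartheta\sim\pi_{\phi'}^{\otimes N}}\sum_{t\in\phi}w(t)e^{-4\delta^2(t,\vartheta)}$. By (3), the row sums are at most 1.
> 3. Take any strictly positive probability vector $\mu_0$ on these orbits, and set $\mu=\sum_{k\ge0}2^{-k-1}\mu_0T^k$.
> 4. With $Z_\phi=\sum_u\pi_\phi(u)^2$, set $p(u|\phi)=\pi_\phi(u)^2/Z_\phi$ and $p(\phi)\propto\mu(\phi)^2Z_\phi^N$.

**Interpretation.** As in the mixture model of FedHB, $\phi$ is a list of prototype networks. Sampling clients independently from one list can produce a federation close to a different list, and this stray mass could overwhelm the correct explanation. The matrix $T$ records where the mass goes, and Step 3 gives each list enough weight to compete with it. The squares in Step 4 let us use the likelihood without tempering.

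## 5 Theoretical Analysis

Throughout, $C$ and $c$ denote positive universal constants.

### 5.1 Personalisation from a Common Prior

Here the model and the pseudometric are arbitrary.

**Theorem 1 (Two local datasets suffice).** *Fix a federation $\theta$. Let client $i$ draw $\tilde\theta_i$ from the posterior given by the prior $\pi_\theta$ and $2n$ of its own examples. Let $A$ be any symmetric learner that sees $n$ examples from every client. Then for every $r\ge0$,*
$$
\sum_{i=1}^N\Pr\big(d(\tilde\theta_i,\theta_i)>2r\big)\le40\sum_{i=1}^N\Pr\big(d(A_i,\theta_i)>r\big). \tag{4}
$$
*In particular, $\frac1N\sum_i\mathbb E\,d^2(\tilde\theta_i,\theta_i)\le160\,R_n(A,\theta)$.*

*Proof.* See Appendix B.1. ∎

**Remark.** The learner may be tailored to $\pi_\theta$, so (4) covers the permutation-equivariant oracle.

The factor 2 cannot be lowered. Take $\Theta=\{0,1\}$, $d(0,1)=1$ and $\theta=(0,1)$. Let each example reveal the parameter with probability $1/2$ and be blank otherwise. A learner that knows the clients differ fails only when all $2n$ examples are blank, so its risk is at most $4^{-n}$. Any rule that both clients apply to $m$ examples of their own has risk at least $2^{-m}/4$. A bounded ratio therefore requires $m\ge2n-O(1)$.

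The server need not be told $\pi_\theta$.

**Theorem 2 (One broadcast prior suffices).** *Let $\Theta$ be finite and the $P_u$ mutually absolutely continuous. For every symmetric learner $A$ there is a randomised server rule with the following property. It maps datasets of size $2n$ to one prior on $\Theta$, and when each client samples from its own posterior under that prior, the risk is at most $328\,R_n(A,\theta)$ for every $\theta\in\Theta^N$.*

*Proof.* See Appendix B.2. ∎

### 5.2 Generalisation Error Bound

The server in Theorem 2 is unrestricted. We now require it to use the objective (1). Let $K(\theta)$ be the largest number of clients whose pairwise Hellinger distances all exceed $(\beta n)^{-1/2}$, and put
$$
\psi(k)=k\log(eN/k),\qquad \Delta(\theta)=\psi(K(\theta)).
$$
The function $\psi$ increases on $[1,N]$, so $1\le\Delta(\theta)\le N$.

**Theorem 3 (Universality of FedHB).** *Suppose Assumption 1 holds. Let $A^1,A^2,\dots$ be finitely or countably many symmetric learners that use $n$ examples per client, and let $\sum_ae^{-\ell_a}\le1$. There is a hierarchical prior such that, with any number $m\ge16\beta n$ of examples per client, every FedHB solution $\hat q$ satisfies*
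$$
\mathbb E\,\frac1N\sum_{i=1}^N\mathbb E_{\hat q_i}\,d^2(\vartheta_i,\theta_i)\ \le\ C\,\inf_a\Big\{\beta R_n(A^a,\theta)+\frac{\ell_a+\Delta(\theta)}{Nn}\Big\} \tag{5}
$$
*for every federation $\theta\in\Theta^N$.*

*Proof.* See Appendix B.3. ∎

**Corollary.** *Let $\mathcal C_1,\mathcal C_2,\dots\subseteq\Theta^N$ be permutation-invariant classes, with centralised minimax risks $M_n(\mathcal C_a)=\inf_A\sup_{\theta\in\mathcal C_a}R_n(A,\theta)$. Under Assumption 1 there is one hierarchical prior such that, for all $m\ge16\beta n$, all $a$ and all $\theta\in\mathcal C_a$, the left side of (5) is at most*
$$
C\Big\{\beta M_n(\mathcal C_a)+\frac{\log(a+1)+\Delta(\theta)}{Nn}\Big\}.
$$

*Proof.* For each class, symmetrise a learner whose maximum risk is within $1/(\beta Nn)$ of the minimax risk. Apply Theorem 3 with $\ell_a=2\log(a+1)$. ∎

**Remark.** Neither statement needs an entropy bound or a formula for the minimax rate. A direct prior-mass argument for $K$ equally frequent types would charge every client $\log K$ nats for naming its type. That gives an error of $(\log K)/n$ however many clients join. The additive term in (5) instead vanishes as $N$ grows with $K$ fixed.

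For an illustration, suppose the clients share a network body with $G$ weights and each has $h\ge1$ private weights. A class with an $\varepsilon$-net of size $\mathcal M$ in the root-mean-square Hellinger distance has $M_n\lesssim\varepsilon^2+(1+\log\mathcal M)/(Nn)$ (Birgé, 2006). Discretising the weights then gives FedHB the rate $G/(Nn)+h/n$, up to $\beta$ and logarithms of the sample size, weight range and Lipschitz constant. The bound of Kim and Hospedales is of order $(G+h)/n$, up to depth and logarithmic factors.

### 5.3 The Additive Term Is Necessary

**Theorem 4 (Lower bound).** *Let $N=Js$ with $s$ a multiple of 4. Let $m\ge1$ and $0<\eta\le1/(2sm)$ satisfy $m\log(2J/\eta)\le s/16$. There are a finite model satisfying Assumption 1 with $\beta=2\log(4J/\eta)$, a class $\mathcal C$ of federations with at most $2J$ distinct entries, and a symmetric learner $A$, such that:*

1. *$R_1(A,\theta)\le N\eta$ for every $\theta\in\mathcal C$.*
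2. *For every hierarchical prior, any minimiser of (1) over all factorised distributions, given $m$ examples per client, has risk at least $cJ/(Nm)$ at some $\theta\in\mathcal C$.*

*Proof.* See Appendix B.4. ∎

**Remark.** Take $n=1$, $\eta=N^{-4}$ and $m=\lceil16\beta\rceil$, which is allowed once $s\ge C\log^2N$. Then $\beta R_1(A,\theta)$ is negligible, while FedHB has risk of order at least $J/(N\log N)$. This matches the term $\Delta/N$ in (5) up to a factor $O(\log^2N)$. By Theorem 2, the loss comes from the server's objective and not from the use of a common prior.

## 6 Conclusion

Conditionally i.i.d. priors with factorised posteriors can match every symmetric centralised learner, up to constants and a logarithmic charge per distinguishable client type. The choice of prior is therefore enough to express any such gain from collaboration within FedHB.

These results are statistical. The model is well specified, our constants are large, and the prior of Algorithm 1 can have very large support. We do not claim that block-coordinate descent finds a FedHB solution efficiently. Identifying the learners that a tractable prior can match remains open.

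---

# Appendix

**Table of Contents**

- A. Detailed Derivations
- B. Theorems and Proofs
  - B.1 Two local datasets suffice
  - B.2 One broadcast prior suffices
  - B.3 Generalisation error bound
  - B.4 Lower bound

## A Detailed Derivations

**The constant $\beta$ for regression.** Put $z(x)=\|f_u(x)-f_v(x)\|^2/(8\sigma^2)$, so that $z\le B^2/(2\sigma^2)$. Then $\mathrm{KL}(P_u\|P_v)=4\,\mathbb Ez$ and $d^2(u,v)=\mathbb E(1-e^{-z})$. The inequality $1-e^{-z}\ge z/(1+z)$ gives $\beta=4+2B^2/\sigma^2$. Total boundedness holds because the network depends continuously on weights in a compact set.

**Lemma 1.** *Let $p,q\ge0$ be integrable with respect to $\nu$, and let $U$ be measurable. Then*
$$
\iint_{U\times U}\min\{p(x)p(y),\,q(x)q(y)\}\,d\nu\,d\nu\ \le\ \iint_{U\times U}\min\{p(x)q(y),\,q(x)p(y)\}\,d\nu\,d\nu .
$$

*Proof.* Both integrands vanish unless all four values are positive, so assume $pq>0$ on $U$. Put $b=\sqrt{pq}$ and $s=\frac12\log(p/q)$. The two integrands are $b(x)b(y)e^{-|s(x)+s(y)|}$ and $b(x)b(y)e^{-|s(x)-s(y)|}$. For a standard Cauchy variable $\omega$ we have $e^{-|t|}=\mathbb E\cos(\omega t)$. With $z(\omega)=\int_Ube^{\mathrm i\omega s}d\nu$, the two sides equal $\mathbb E\,\mathrm{Re}(z^2)$ and $\mathbb E|z|^2$. ∎

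**Lemma 2.** *If $P(E)\ge1/2$, then $Q(E)\ge\frac14e^{-2\mathrm{KL}(P\|Q)}$.*

*Proof.* By data processing, $\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2$. Rearrange. ∎

## B Theorems and Proofs

### B.1 Two Local Datasets Suffice

We pack as much probability as possible into pairs of datasets that two distant clients could have exchanged. A large packing forces $A$ to err. A small maximum packing makes the local posterior accurate.

*Proof of Theorem 1.* Let $\nu=\sum_jP_{\theta_j}^{\otimes n}$, and let $p_j\le1$ be the density of $P_{\theta_j}^{\otimes n}$ with respect to $\nu$. The letters $x,y$ denote datasets of size $n$, and all integrals are with respect to $\nu$. Call an ordered pair $(j,k)$ *far* if $d(\theta_j,\theta_k)>2r$. Put
$$
c_{jk}(x,y)=\min\{p_j(x)p_k(y),\,p_k(x)p_j(y)\}
$$
for far pairs, and $c_{jk}=0$ otherwise.

A *packing* is a family of functions $g_{jk}(x,y)$, symmetric in $(j,k)$ and separately in $(x,y)$, such that almost everywhere
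$$
0\le g_{jk}\le c_{jk},\qquad \lambda_j(x):=\sum_k\int g_{jk}(x,y)\,d\nu(y)\le p_j(x).
$$
Its size is $|g|=\sum_j\int\lambda_j$. Packings form a nonempty, bounded, closed and convex subset of $L^2(\nu\otimes\nu)^{N\times N}$. This set is weakly compact, so there is a packing $g$ of maximum size.

**Step 1: the learner errs.** We show that
$$
|g|\le8\sum_j\Pr\big(d(A_j,\theta_j)>r\big). \tag{6}
$$
Let $X_j\sim p_j$ be the independent datasets, and let $e_j$ be the probability that $d(A_j,\theta_j)>r$ given all of them. Define
$$
h_j=\sum_{k\ne j}\frac{g_{jk}(X_j,X_k)}{p_j(X_j)\,p_k(X_k)}.
$$
Given $X_j$, the summands are independent and lie in $[0,1]$. Their means add up to $\lambda_j(X_j)/p_j(X_j)\le1$. Hence $\mathbb E[h_j^2|X_j]\le2\lambda_j(X_j)/p_j(X_j)$, and $\sum_j\mathbb Eh_j^2\le2|g|$.

Let $e_{jk}(x,y)$ be the error probability of client $j$ when $j$ holds $x$, $k$ holds $y$, and the other datasets are random. By symmetry of $A$, the output for the holder of $x$ has the same law in the situations defining $e_{jk}(x,y)$ and $e_{kj}(x,y)$. For a far pair, no output is within $r$ of both $\theta_j$ and $\theta_k$. Thus $e_{jk}(x,y)+e_{kj}(x,y)\ge1$. Since $g_{jk}=g_{kj}$,
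$$
\sum_j\mathbb E[e_jh_j]=\sum_{j\ne k}\iint g_{jk}\,e_{jk}\ge\frac{|g|}2 .
$$
Cauchy–Schwarz and $e_j^2\le e_j$ give $|g|^2/4\le2|g|\sum_j\mathbb Ee_j$, which is (6).

**Step 2: saturation.** Let $B_j=\{x:\lambda_j(x)=p_j(x)\}$. Then
$$
\sum_j\int_{B_j}p_j\le|g|. \tag{7}
$$
Let $U_{jk}$ be the complement of $B_j\cup B_k$. We claim that $g_{jk}=c_{jk}$ almost everywhere on $U_{jk}\times U_{jk}$.

Suppose not. Then for some $\gamma\in(0,1)$ we have $g_{jk}<c_{jk}$ on a subset of $U\times U$ of positive measure, where
$$U=\{\lambda_j\le(1-\gamma)p_j\}\cap\{\lambda_k\le(1-\gamma)p_k\}.$$
Add $\gamma(c_{jk}-g_{jk})\mathbf 1_{U\times U}$ to both $g_{jk}$ and $g_{kj}$. This changes $\lambda_j$ and $\lambda_k$ only on $U$, and by at most $\gamma p_j$ and $\gamma p_k$. The result is a larger packing, a contradiction.

**Step 3: the local posterior is accurate.** Write the $2n$ local examples as $(x,y)$, and put $a_j(x,y)=p_j(x)p_j(y)$. The left side of (4) equals
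$$
\sum_{(j,k)\text{ far}}\iint\Phi_{jk},\qquad \Phi_{jk}=\frac{a_ja_k}{\sum_la_l},
$$
with $0/0=0$. Since $\sum_k\Phi_{jk}\le a_j$, the region $x\in B_j$ contributes at most $|g|$ in total, by (7). The same holds for each of the regions $y\in B_j$, $x\in B_k$ and $y\in B_k$.

On the remaining region, use $\Phi_{jk}\le\min\{a_j,a_k\}$, then Lemma 1, then Step 2:
$$
\sum_{(j,k)\text{ far}}\iint_{U_{jk}^2}\Phi_{jk}\le\sum_{j,k}\iint_{U_{jk}^2}c_{jk}=\sum_{j,k}\iint_{U_{jk}^2}g_{jk}\le|g|.
$$
The left side of (4) is therefore at most $5|g|$, and (6) proves (4). Setting $r=\sqrt z/2$ and integrating over $z>0$ gives the risk bound. ∎

### B.2 One Broadcast Prior Suffices

*Proof of Theorem 2.* Let $\mu$ be an exchangeable distribution on $\Theta^N$. Consider the server that draws $\theta'$ from the posterior under $\mu$ and broadcasts $\pi_{\theta'}$. Let $\tilde\theta_i$ be the clients' draws, and let $f(\mu,\theta)$ be their risk minus $328R_n(A,\theta)$. The function $f$ is permutation invariant in $\theta$. It is continuous in $\mu$ by dominated convergence, since all likelihoods are almost surely positive.

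If $\theta\sim\mu$, then $(\theta',D_{1:N})$ and $(\theta,D_{1:N})$ have the same law. Put $\bar R=\mathbb E_\mu R_n(A,\theta)$. Running $A$ on the first $n$ examples and using the triangle inequality gives
$$\frac1N\sum_i\mathbb E\,d^2(\theta_i,\theta_i')\le4\bar R.$$
Theorem 1, applied conditionally on $\theta'$, gives
$$\frac1N\sum_i\mathbb E\,d^2(\theta_i',\tilde\theta_i)\le160\bar R.$$
The average risk is thus at most $2(4+160)\bar R$. Hence $\sum_\theta\mu(\theta)f(\mu,\theta)\le0$ for every exchangeable $\mu$.

Write $f_+=\max\{f,0\}$. By Brouwer's theorem, the map
$$
\mu\mapsto\frac{\mu+f_+(\mu,\cdot)}{1+\sum_\theta f_+(\mu,\theta)}
$$
has an exchangeable fixed point $\mu$. If $f_+(\mu,\cdot)$ were not identically zero, $\mu$ would be proportional to it, and then $\sum_\theta\mu(\theta)f(\mu,\theta)>0$. So $f(\mu,\theta)\le0$ for every $\theta$. ∎

### B.3 Generalisation Error Bound

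Lemma 3 uses Theorem 1 to merge clients that a learner cannot tell apart. Lemma 4 builds a symmetric code from the merged federations. Lemma 5 bounds the risk of FedHB in terms of any such code.

For a symmetric learner $A$, write
$$\rho(\theta)=\mathbb E\,\delta^2(A,\theta)=\beta nN\,R_n(A,\theta).$$

**Lemma 3 (Merging clients).** *There is a universal constant $C_1$ such that for every $\theta$ there are a set $S\subseteq\{\theta_1,\dots,\theta_N\}$ with $|S|\le K(\theta)$ and a point $t\in S^N$ satisfying*
$$
\delta^2(\theta,t)\le C_1\rho(\theta),\qquad \sum_{t'\in S^N}e^{-4\delta^2(\theta,t')}\le e^{C_1\rho(\theta)}. \tag{8}
$$

*Proof.* Let $\tilde\theta$ be the posterior draw of Theorem 1, viewed as a rule applied to $2n$ examples. Write $\Pr_u$ and $\mathbb E_u$ when these examples come from $P_u$. For each entry $u$ of $\theta$, put $r(u)^2=\mathbb E_u\delta^2(\tilde\theta,u)$. Theorem 1 gives
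$$
\sum_ir(\theta_i)^2\le160\,\rho(\theta). \tag{9}
$$

Scan the entries in nondecreasing order of $r$. Keep $u$ if $\delta(u,v)>30r(u)$ for every $v$ kept earlier, and let $S$ be the kept set. Distinct $u,v\in S$ satisfy $\delta(u,v)>30\max\{r(u),r(v)\}$. Let $t_i$ be a point of $S$ nearest to $\theta_i$. Then $\delta(\theta_i,t_i)\le30r(\theta_i)$, so (9) gives the first part of (8).

For $v\in S$, let $E_v=\{\delta(\tilde\theta,v)\le2r(v)\}$. These events are disjoint, and $\Pr_v(E_v)\ge3/4$ by Markov's inequality. The KL divergence for $2n$ examples is at most $2\delta^2$. Lemma 2 therefore gives
$$\Pr\nolimits_{\theta_i}(E_v)\ge\tfrac14e^{-4\delta^2(\theta_i,v)}.$$

For $v\in S\setminus\{t_i\}$ we have $30r(v)<\delta(t_i,v)\le2\delta(\theta_i,v)$. So on $E_v$ we have $\delta(\tilde\theta,\theta_i)\ge\frac{13}{15}\delta(\theta_i,v)$. As $(13/15)^2>3/4$,
$$
r(\theta_i)^2\ge\frac3{16}\sum_{v\in S\setminus\{t_i\}}\delta^2(\theta_i,v)\,e^{-4\delta^2(\theta_i,v)}. \tag{10}
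$$

Apply (10) with $\theta_i=u\in S$, and keep a single term $v\ne u$. Since $r(u)^2<\delta^2(u,v)/900$, we get $e^{4\delta^2(u,v)}>168$, so $\delta(u,v)>1$. Hence $|S|\le K(\theta)$.

It follows that $\delta(\theta_i,v)\ge\delta(t_i,v)/2>1/2$ for all $i$ and all $v\in S\setminus\{t_i\}$. Then (10) yields
$$\sum_{v\in S}e^{-4\delta^2(\theta_i,v)}\le1+22\,r(\theta_i)^2.$$
Multiplying over $i$ and using (9) proves the second part of (8). ∎

**Lemma 4 (From a learner to a code).** *Let $k(t)$ be the number of distinct entries of $t$. For every symmetric learner $A$ there is a symmetric code $w$ such that every $\theta$ admits a point $t$ with*
$$
\delta^2(\theta,t)+\log\frac1{w(t)}+\psi(k(t))\le C\big(\rho(\theta)+\Delta(\theta)\big).
$$

*Proof.* For $\varepsilon\in\{1,2,4,\dots\}$, the set
$$\mathcal F_\varepsilon=\{\theta:\rho(\theta)+\Delta(\theta)\le\varepsilon\}$$
is a union of orbits. Choose a maximal collection of its orbits at pairwise $\delta$-distance greater than $4\sqrt\varepsilon$. The collection is finite by total boundedness. Within each chosen orbit, choose a maximal subset at pairwise distance greater than $4\sqrt\varepsilon$. Let $\mathcal N$ be the union of these subsets.

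The events $\{\delta(A,s)\le2\sqrt\varepsilon\}$, $s\in\mathcal N$, are disjoint. Each has probability at least $3/4$ under the corresponding federation $s$. By Lemma 2,
$$
\sum_{s\in\mathcal N}e^{-2\delta^2(s,\vartheta)}\le4\qquad\text{for every }\vartheta\in\Theta^N. \tag{11}
$$

Apply Lemma 3 to one point of each chosen orbit. Call the orbit of the resulting $t$ the *child* of the chosen orbit, and let $\mathcal T_\varepsilon$ be the union of the children. Put $R=(4+\sqrt{C_1})\sqrt\varepsilon$. Permutations are isometries, so maximality and Lemma 3 give three facts:

- Every $\theta\in\mathcal F_\varepsilon$ is within $R$ of a point of $\mathcal T_\varepsilon$.
- Every $t\in\mathcal T_\varepsilon$ satisfies $\psi(k(t))\le\varepsilon$.
- Every $t\in\mathcal T_\varepsilon$ is within $R$ of some $s\in\mathcal N$ that lies in a parent of its orbit. We assign $t$ to one such $s$.

The sum in (8) is unchanged when $\theta$ is permuted, because $S^N$ is permutation invariant. Hence at most $e^{4R^2+C_1\varepsilon}$ points are assigned to each $s$. For these points, $4\delta^2(t,\vartheta)\ge2\delta^2(s,\vartheta)-4R^2$. Together with (11), this gives
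$$
\sum_{t\in\mathcal T_\varepsilon}e^{-4\delta^2(t,\vartheta)}\le4e^{8R^2+C_1\varepsilon}\le e^{C_2\varepsilon}
$$
for a universal $C_2$.

Set $w=\sum_\varepsilon e^{-(C_2+1)\varepsilon}\mathbf 1_{\mathcal T_\varepsilon}$. Since $\sum_\varepsilon e^{-\varepsilon}<1$, this is a symmetric code. Given $\theta$, take the smallest $\varepsilon$ with $\theta\in\mathcal F_\varepsilon$. Then $\varepsilon\le2(\rho(\theta)+\Delta(\theta))$, and any $t\in\mathcal T_\varepsilon$ within $R$ of $\theta$ satisfies the claim. ∎

**Lemma 5 (Oracle inequality).** *Let the prior be built from a symmetric code $w$ by Algorithm 1, and let $m\ge16\beta n$. For every federation $\theta$, every FedHB solution $\hat q$ and every $t$ with $w(t)>0$,*
$$
\mathbb E\,\mathbb E_{\hat q}\,\delta^2(\vartheta,\theta)\le(\beta+1)\,\delta^2(\theta,t)+\frac18\Big(\log\frac2{w(t)}+\psi(k(t))\Big).
$$

*Proof.* Put $W(\phi,\vartheta)=\mu(\phi)\prod_i\pi_\phi(\vartheta_i)$. The joint prior is proportional to $W^2$. Let $O$ be the orbit of $t$.

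**Step 1: the prior near $t$.** The function
$$F(t)=\sum_{\phi,\vartheta}W(\phi,\vartheta)e^{-4\delta^2(t,\vartheta)}$$
is constant on $O$. The definition of $\mu$ gives $\mu T=2\mu-\mu_0\le2\mu$. Therefore
$$
|O|\,w(t)\,F(t)=(\mu T)(O)\le2\mu(O).
$$
Also $W(O,t)=\mu(O)\,\pi_O^{\otimes N}(O)/|O|$.

Let $N_1,\dots,N_k$ be the multiplicities of the entries of $t$, where $k=k(t)$. We use $N!\ge(N/e)^N$, $N_j!\le e\sqrt{N_j}\,(N_j/e)^{N_j}$ and the AM–GM inequality to obtain
$$
\pi_O^{\otimes N}(O)=\frac{N!}{\prod_jN_j!}\prod_j\Big(\frac{N_j}N\Big)^{N_j}\ge\prod_j\frac1{e\sqrt{N_j}}\ge e^{-\psi(k)}.
$$
Consequently
$$
\frac{F(t)}{W(O,t)}\le\frac{2e^{\psi(k)}}{w(t)}. \tag{12}
$$

**Step 2: comparison of objectives.** Let $L(\vartheta)=\prod_ip(D_i|\vartheta_i)/p(D_i|\theta_i)$. Up to a term that does not depend on $q$, we have $-\mathcal L(q)=\mathbb E_q\log(LW^2/q)$. Comparing $\hat q$ with the point mass at $(O,t)$ gives
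$$
\mathbb E_{\hat q}\log\frac{LW^2}{\hat q}\ge\log\big(L(t)\,W(O,t)^2\big).
$$
Put $M=m/(\beta n)\ge16$. Since $\hat q$ is a probability mass function, $\hat q\le\sqrt{\hat q}$. So on the support of $\hat q$,
$$
\frac12\log\frac{LW^2}{\hat q}+\frac M2\delta^2(\vartheta,\theta)\le\log\frac{\sqrt L\,W\,e^{M\delta^2(\vartheta,\theta)/2}}{\hat q}.
$$
Averaging over $\hat q$ and applying Jensen's inequality yields
$$
\frac M2\,\mathbb E_{\hat q}\delta^2(\vartheta,\theta)\le\log\sum_{\phi,\vartheta}\frac{W(\phi,\vartheta)}{W(O,t)}\sqrt{L(\vartheta)}\,e^{M\delta^2(\vartheta,\theta)/2}-\frac12\log L(t). \tag{13}
$$

**Step 3: expectation over the data.** By independence and Assumption 1,
$$
\mathbb E\sqrt{L(\vartheta)}=\prod_i\big(1-d^2(\vartheta_i,\theta_i)\big)^m\le e^{-M\delta^2(\vartheta,\theta)},\qquad \mathbb E[-\log L(t)]\le\beta M\delta^2(\theta,t).
$$
Moreover,
$$\tfrac M2\delta^2(\vartheta,\theta)\ge8\delta^2(\vartheta,\theta)\ge4\delta^2(\vartheta,t)-8\delta^2(\theta,t).$$
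Taking expectations in (13) and using Jensen's inequality again gives
$$
\frac M2\,\mathbb E\,\mathbb E_{\hat q}\delta^2(\vartheta,\theta)\le\log\frac{F(t)}{W(O,t)}+\Big(8+\frac{\beta M}2\Big)\delta^2(\theta,t).
$$
Insert (12) and divide by $M/2\ge8$. ∎

*Proof of Theorem 3.* Let $w_a$ be the code that Lemma 4 gives for $A^a$. Then $w=\sum_ae^{-\ell_a}w_a$ is a symmetric code, and we apply Algorithm 1 to it. Fix $a$ and $\theta$, and take $t$ from Lemma 4. Since $w(t)\ge e^{-\ell_a}w_a(t)$ and $\Delta(\theta)\ge1$, Lemma 5 gives
$$
\mathbb E\,\mathbb E_{\hat q}\delta^2(\vartheta,\theta)\le C\beta\big(\beta nN\,R_n(A^a,\theta)+\Delta(\theta)\big)+\ell_a/8 .
$$
Dividing by $\beta nN$ and taking the infimum over $a$ proves (5). ∎

### B.4 Lower Bound

We hide a weakly observed bit in the parity of a client count. A centralised learner reads the count exactly. The objective (1) can separate only a few neighbouring counts by a constant margin.

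*Proof of Theorem 4.*

**The model.** A parameter is $u=(j,a,b)\in[J]\times\{0,1\}^2$. An example consists of a *label* and an independent *hint*.

- The label is $(j,a)$ with probability $1-\eta$. Otherwise it is uniform on the $2J$ possible labels.
- With $\gamma=1/(sm)$, the hint is $b$ with probability $2\gamma/3$, is $1-b$ with probability $\gamma/3$, and is absent otherwise.

The hypotheses force $s\ge16$ and $\eta\le1/32$. Parameters with different $(j,a)$ have $d^2\ge1/2$ and KL divergence at most $\log(4J/\eta)$. Parameters that differ only in $b$ have $d^2=\gamma(1-2\sqrt2/3)\ge\gamma/18$ and KL divergence $(\gamma/3)\log2$. So Assumption 1 holds with the stated $\beta$, and every parameter with the wrong $b$ incurs loss at least $\gamma/18$.

A federation in $\mathcal C$ has $s$ clients in each group $j$. Among them, $k_j\in[s/4,3s/4]$ have $a=1$, and all have $b=k_j\bmod2$. The learner $A$ reads one label per client and computes the parities. It is exact unless some label is corrupted, so $R_1(A,\theta)\le N\eta$.

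**Reduction to one group.** Draw the $k_j$ independently and uniformly from the integers in $[s/4,3s/4]$, giving $a=1$ to the first $k_j$ clients of group $j$. Fix a group. Condition on the data of the other groups and on any randomness used to select a minimiser. Given the count $k$ in this group, consider two events:

- $E_k$: all its labels are correct and it receives no hint.
- $E_k'$: all its labels are correct and it receives exactly one hint, which is wrong and belongs to a client with $a=0$.

Since $(1-\eta)^{sm}\ge1/2$ and $(1-\gamma)^{sm}\ge1/4$, both events have probability at least $1/96$.

For a server factor $q=q(\phi)$, optimise the client factors by (2). Then
$$-\mathcal L=-\mathrm{KL}(q\|p(\phi))+\sum_i\log\sum_u\pi(u)p(D_i|u).$$
Call this value $V_q(k)$ on $E_k$. When finite, it is affine in $k$. Its slope has absolute value at most $\Lambda=m\log(2J/\eta)$, because changing the $m$ labels of one client changes each likelihood by a factor of at most $e^\Lambda$.

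Let $\omega_q(k)$ be the mass that (2) puts on $b\ne k\bmod2$, for a client of this group with correct labels, $a=0$ and no hint. Note that $\omega_q(k)=1-\omega_q(k+1)$. On $E_k'$, the value of $q$ is
$$
V_q(k)+\log\big(1+\omega_q(k)\big)+\log\frac{\gamma}{3(1-\gamma)}. \tag{14}
$$
Call $k$ *good* if the selected minimiser has $\omega_q(k)\le0.1$ on $E_k$ and on at least one outcome in $E_k'$.

**Few consecutive counts are good.** Let $q_k$ be the server factor selected on $E_k$, and let $\sigma_k$ be the slope of $V_{q_k}$. Optimality at $k$ and at $k+1$ gives
$$
0\le V_{q_k}(k)-V_{q_{k+1}}(k)\le\sigma_{k+1}-\sigma_k .
$$
Suppose $k$ and $k+1$ are both good. Then $\omega_{q_{k+1}}(k)\ge0.9$, and some maximiser $q'$ of (14) has $\omega_{q'}(k)\le0.1$. Hence
$$
V_{q_k}(k)+\log1.1\ \ge\ V_{q'}(k)+\log\big(1+\omega_{q'}(k)\big)\ \ge\ V_{q_{k+1}}(k)+\log1.9 .
$$
It follows that $\sigma_{k+1}-\sigma_k\ge\log(19/11)>1/2$.

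The slopes are nondecreasing and lie in $[-\Lambda,\Lambda]$. So at most $4\Lambda\le s/4$ of the $s/2$ consecutive pairs have both members good. At least $s/8$ of the $s/2+1$ counts are therefore not good.

For such a count, with probability at least $1/96$, at least $s/4-1$ clients put mass above $0.1$ on the wrong $b$. The expected total loss of the group is thus at least $cs\gamma=c/m$. Summing over the $J$ groups and dividing by $N$ bounds the average risk over $\mathcal C$ from below by $cJ/(Nm)$. Some $\theta\in\mathcal C$ has at least this risk. ∎
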